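# THE EXACT RATE OF LINEAR CONVERGENCE IN MINIMIZING A COMPOSITION OF SMOOTH CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The best ratio of linear convergence of deterministic first-order methods is found for minimizing, in infinite-dimensional Hilbert space, a known monotone Lipschitz convex function of finitely many smooth convex functions whose Lagrangians are uniformly strongly convex. It equals the best ratio for a single function with the condition number of the worst Lagrangian. For outer functions that are maxima of weighted averages, a necessary and sufficient condition is obtained for this ratio to be attainable uniformly in the number of functions.

## Introduction.

Our subject is the problem

$$\min\{f(x)=F(\bar f(x))\mid x\in Q\},\qquad \bar f=(f_1,\dots,f_n), \tag{1}$$

in the setting of Nemirovskii and Nesterov /1, Sect.2/. Here $Q$ is a closed convex subset of a real Hilbert space $E$. Each $f_i:E\to R$ is $\mu_i$-strongly convex ($\mu_i\ge0$) and has an $L_i$-Lipschitz gradient. The set $J=\{i\mid L_i>0\}$ has $m$ elements. The function $F:R^n\to R$ is convex, and is non-decreasing and Lipschitz in the coordinates of $J$. A method knows $F$, $Q$ and the constants. It learns about $\bar f$ through *evaluations*, each of which returns $\bar f(x)$ and $\bar f'(x)$ at one point. Only evaluations are counted; auxiliary problems built from known data are solved exactly.

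Let $F^*$ be the conjugate of $F$, and $D=\operatorname{dom}F^*$. Then $\lambda_i\ge0$ for $\lambda\in D$, $i\in J$, and $f$ is the maximum of the *Lagrangians*

$$f_\lambda(x)=\langle\lambda,\bar f(x)\rangle-F^*(\lambda),\qquad\lambda\in D.$$

Put $L(\lambda)=\sum\lambda_iL_i$, $\mu(\lambda)=\sum\lambda_i\mu_i$, and

$$A=\sup_DL(\lambda),\qquad a=\inf_D\mu(\lambda),\qquad\varkappa=A/a,\qquad\Lambda_F=\sup_D\frac{L(\lambda)}{\mu(\lambda)}.$$

The number $A$ is the constant $A(f)$ of /1/. We assume throughout that $a>0$ and $\Lambda_F>1$. For the maximum of strongly convex functions, $\varkappa=\max L_i/\min\mu_i$, whereas $\Lambda_F=\max(L_i/\mu_i)$ can be arbitrarily smaller. Write

$$q(\Lambda)=1-\Lambda^{-1/2}.$$

The method with renewal of /1/ comes within distance $\varepsilon$ of the solution after $O(\varkappa^{1/2}\ln\varepsilon^{-1})$ evaluations. For a maximum, the scheme of /2, Sect.2.3/ reduces the distance with ratio $q(\varkappa)^{1/2}$ per evaluation. In /3, 4/ the worst-case constants are replaced by constants aggregated with nearly optimal multipliers. These results determine the labour to within a constant factor, and hence the ratio of convergence only to within a power.

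The best ratio itself is known for one function with condition number $\Lambda$. It is $q(\Lambda)$: methods are given in /5, 6/ and the lower bound in /7/. For one smooth function plus a known convex term, the classical ratio was improved in /8/, and $q(\Lambda)$ was reached in /9/. We know of no such result for (1), even for the maximum of two functions. We therefore ask: what is the best ratio for a given outer function $F$? In particular, is anything lost by not knowing the optimal multiplier? The answer is as follows.

1) For every $F$, the number of evaluations needed is at most $(1+\delta)\ln\varepsilon^{-1}/|\ln q(\Lambda_F)|+C\ln(m+1)$, where the initial distance is at most 1, $\delta>0$ is arbitrary, and $C=C(\delta,\Lambda_F,\varkappa)$ (Theorem 1).

2) On each individual problem, a variant of the method comes arbitrarily close to the ratio $q(\Lambda_*)$. Here $\Lambda_*$ is the local condition number at the solution of a particular optimal Lagrangian, and need not be known (Theorem 2).

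3) The ratio $q(\Lambda_F)$ cannot be reduced for any $F$, and the order of the term $\ln(m+1)$ cannot be reduced for the maximum (Theorems 3 and 4).

4) Suppose the components have common constants, and $F$ runs over a class of maxima of weighted averages. Then the ratio is attainable uniformly over the class if and only if the weights cannot put a fixed mass on each of arbitrarily many disjoint sets (Theorem 5).

The lower bounds refer to deterministic methods, with $Q=E$ and $\dim E=\infty$. Our constant $C$ grows exponentially in $1/\delta$, so the upper bounds are statements about high accuracy.

We smooth $F$ as in /10/, but with a parameter much *larger* than the current error. The multiplier then hardly moves, and can be frozen in the non-linear terms. The usual estimate of the smoothing error is useless for such a parameter. We show instead that smoothing can displace the solution appreciably at only $O(\ln(m+1))$ scales.

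Below, $x^*$ and $f^*$ are the solution and the value of (1). A multiplier $\lambda\in D$ is *optimal* if $\min_Qf_\lambda=f^*$. The linearization of $\bar f$ at $x$ is $\ell_x(y)=\bar f(x)+\bar f'(x)(y-x)$. Finally, $\operatorname{prox}_g(v)$ is the minimum point of $g+\frac12\|\cdot-v\|^2$.

## 1. A method with a frozen multiplier.

**1.** We first consider minimizing $\varphi+g$, where $g$ is a known closed proper convex function, and $\varphi$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $0<\mu<L$. Put $r=(\mu/L)^{1/2}$, $q=1-r$, $\gamma=(\mu L)^{-1/2}$. Starting from $x_0=z_0=p$, let

$$\begin{aligned}z_{k+1}&=\operatorname{prox}_{\gamma g}\big(qz_k+rx_k-\gamma\varphi'(x_k)\big),\\ x_{k+1}&=q^2x_k+(1-q^2)z_{k+1}+\frac{rq^2}{1+r}(z_{k+1}-z_k).\end{aligned}\tag{1.1}$$

This is a proximal form of the method of /5/; the extension of that method to a term $g$ is due to /9/. We give a short proof of its rate, since we shall need to know which inequalities are used.

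**Lemma 1.** *If $\tilde x$ minimizes $\varphi+g$, then $\|z_k-\tilde x\|\le r^{-1}q^k\|p-\tilde x\|$.*

*Proof.* The scheme respects translation, scaling of the objective, and transfer of an affine term from $\varphi$ to $g$. So we can assume that $\tilde x=0$, $L-\mu=1$, $\varphi(0)=0$, $\varphi'(0)=0$ and $g\ge g(0)=0$. Then $\gamma=q(1+r)/r$ and $\gamma\mu=r$. The function $\psi=\varphi-\frac\mu2\|\cdot\|^2$ is convex with 1-Lipschitz gradient, whence

$$\psi(x)\ge\psi(y)+\langle\psi'(y),x-y\rangle+\tfrac12\|\psi'(x)-\psi'(y)\|^2.\tag{1.2}$$

Put $d_k=\psi'(x_k)$, $\zeta_k=z_{k+1}/\gamma$ and $G(\zeta)=g(\gamma\zeta)/\gamma$. Both $G$ and $G^*$ are non-negative. For some $s_k\in\partial G(\zeta_k)$, relations (1.1) read

$$\zeta_k+s_k=q\zeta_{k-1}-d_k,\qquad x_{k+1}=2q\zeta_k+q^2(x_k-d_k-s_k).$$

Let $U_k=\psi(x_k)-\frac12\|d_k\|^2$. It is non-negative by (1.2). Adding (1.2) for the pairs $(x_k,x_{k+1})$ and $(0,x_{k+1})$, with weights $q^2$ and $1-q^2$, we get

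$$U_{k+1}\le q^2U_k+\langle d_{k+1},2q\zeta_k-q^2s_k\rangle-\|d_{k+1}\|^2,$$

that is,

$$U_{k+1}+\|\zeta_{k+1}+s_{k+1}\|^2\le q^2\big(U_k+\|\zeta_k\|^2-\langle s_k,d_{k+1}\rangle\big).$$

For every $k$ we have $\langle s_k,\zeta_k\rangle=G(\zeta_k)+G^*(s_k)\ge0$. Hence

$$-\langle s_k,d_{k+1}\rangle\le\langle s_k,\zeta_{k+1}+s_{k+1}\rangle\le G^*(s_k)+G(\zeta_{k+1})+\tfrac12\|s_k\|^2+\tfrac12\|s_{k+1}\|^2.$$

It follows that $V_k=U_k+\|\zeta_k\|^2+\frac12\|s_k\|^2+G^*(s_k)$ satisfies $V_{k+1}\le q^2V_k$.

Finally, put $b=q/\gamma\le\frac12$. By (1.2), $U_0\le\langle d_0,p\rangle-\|d_0\|^2$ and $\langle d_0,p\rangle\le\|p\|^2$. Thus $V_0\le U_0+\|bp-d_0\|^2\le(1-b)^2\|p\|^2$. Since $\|z_k\|\le\gamma V_{k-1}^{1/2}$ and $\gamma(1-b)=q/r$, the lemma follows. ∎

**2.** We return to (1). On dividing $F$ by $A$, we assume for the rest of this section that $A=1$, $a=1/\varkappa$. Multipliers are measured in the seminorm $|\lambda|=\sum L_i|\lambda_i|$.

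As in /1/, let $T(x)$ minimize $F(\ell_x(y))+\frac12\|y-x\|^2$ over $y\in Q$. Put $T=T(x)$, $w=x-T$. For some $\lambda\in\partial F(\ell_x(T))$, the optimality condition gives

$$\langle\lambda,\ell_x(x^*)\rangle-F^*(\lambda)\ge F(\ell_x(T))+\langle w,x^*-T\rangle.$$

The left side is at most $f^*-\frac a2\|x-x^*\|^2$, while $F(\ell_x(T))\ge f(T)-\frac12\|w\|^2$. Therefore

$$\langle w,x-x^*\rangle\ge f(T)-f^*+\tfrac12\|w\|^2+\tfrac a2\|x-x^*\|^2.\tag{1.3}$$

In particular, for all $x\in E$,

$$\frac{\|x-x^*\|}{2\varkappa}\le\|x-T(x)\|\le2\|x-x^*\|,\qquad\|T(x)-x^*\|^2\le(1-a)\|x-x^*\|^2.\tag{1.4}$$

**3.** Let $H$ be a continuous concave function on the closure of $D$ such that, for some $\bar H,\vartheta\ge0$,

$$0\le H\le\bar H,\qquad H\Big(\frac{\lambda+\lambda'}2\Big)-\frac{H(\lambda)+H(\lambda')}2\ge\frac{|\lambda-\lambda'|^2-\vartheta}8.\tag{1.5}$$

The *standard choice* is the entropy of the probability vector with entries $L_i\lambda_i$ ($i\in J$) and $1-L(\lambda)$. By Pinsker's inequality it satisfies (1.5) with $\bar H=\ln(m+1)$, $\vartheta=0$. Another choice is needed only in Theorem 5.

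For $t>0$ put

$$F_t(u)=\max_{\lambda\in D}\{\langle\lambda,u\rangle-F^*(\lambda)+tH(\lambda)\}.$$

Then $F\le F_t\le F+t\bar H$, and $\partial F_t(u)$ is the set of maximum points. Let $\lambda\in\partial F_t(u)$ and $\lambda'\in\partial F_t(u')$. Comparing each of them with their midpoint and adding, we obtain

$$\langle\lambda-\lambda',u-u'\rangle\ge\tfrac t2\big(|\lambda-\lambda'|^2-\vartheta\big).\tag{1.6}$$

Let $x^t$ minimize $F_t(\bar f(x))$ on $Q$. By the optimality condition, there is $\lambda^t\in\partial F_t(\bar f(x^t))$ such that $x^t$ also minimizes $f_{\lambda^t}$ on $Q$.

**Lemma 2.** *For any $t_0>0$, the sum of $\|x^t-x^*\|^2/t$ over $t=t_0,\ t_0/2,\ t_0/4,\dots$ is at most $4\varkappa\bar H$.*

*Proof.* Put $v(t)=\min_QF_t(\bar f(x))-f^*$ and $\Gamma=f^*-f_{\lambda^t}(x^t)$. By strong convexity,

$$\Gamma\ge f_{\lambda^t}(x^*)-f_{\lambda^t}(x^t)\ge\tfrac a2\|x^t-x^*\|^2.$$

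We have $v(t)=tH(\lambda^t)-\Gamma$. Substituting $\lambda^t$ into the definition of $F_{2t}$ gives $v(2t)\ge2tH(\lambda^t)-\Gamma$. Hence

$$\frac{v(2t)}{2t}-\frac{v(t)}t\ge\frac\Gamma{2t}\ge\frac{\|x^t-x^*\|^2}{4\varkappa t}.$$

The left sides telescope, and $0\le v(t)/t\le\bar H$. ∎

**4.** Fix $p\in E$ and $t>0$. Put

$$\ell=\ell_p,\qquad\varphi_\lambda=\langle\lambda,\bar f-\ell\rangle,\qquad g(x)=F_t(\ell(x))\ \text{ on }Q,\quad g=+\infty\ \text{ off }Q.$$

One evaluation at $p$ makes $g$ completely known. If $\chi$ is a differentiable convex function and $x$ minimizes $\chi+g$, there is $\lambda\in\partial F_t(\ell(x))$ with

$$\langle\lambda,\ell(y)-\ell(x)\rangle+\langle\chi'(x),y-x\rangle\ge0\qquad\forall y\in Q.\tag{1.7}$$

Let $\lambda^\circ$ be such a multiplier for $\chi=\frac12\|\cdot-p\|^2$. Finding it needs no further evaluations. Let $\tilde x$ be the solution of the *frozen problem* $\min(\varphi_{\lambda^\circ}+g)$.

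**Lemma 3.** *Suppose that $\|x^t-p\|\le2\rho$ and $t=\eta\rho^2$, where $\eta\ge1$ and $\vartheta\le\eta^{-2}$. Then*

$$|\lambda^\circ-\lambda^t|^2\le50\varkappa/\eta,\qquad\|\tilde x-x^t\|^2\le209\varkappa^3\rho^2/\eta.$$

*Proof.* Let $\chi$ be $a$-strongly convex, and let $x,\lambda$ be as in (1.7). Put $\Delta=\lambda-\lambda^t$ and $e=\|\chi'(x^t)-\varphi'_{\lambda^t}(x^t)\|$. Add (1.7) with $y=x^t$ to the inequality $\langle f'_{\lambda^t}(x^t),x-x^t\rangle\ge0$. This gives

$$\langle\Delta,\ell(x)-\ell(x^t)\rangle+a\|x-x^t\|^2\le e\|x-x^t\|.$$

The $i$-th coordinate of $\bar f(x^t)-\ell(x^t)$ lies in $[0,2L_i\rho^2]$. So (1.6), with $u=\ell(x)$ and $u'=\bar f(x^t)$, gives

$$\langle\Delta,\ell(x)-\ell(x^t)\rangle\ge\tfrac t2(|\Delta|^2-\vartheta)-2\rho^2|\Delta|.$$

We combine the two inequalities, using $2\rho^2|\Delta|\le\frac t4|\Delta|^2+4\rho^4/t$ and $e\|x-x^t\|\le\frac a2\|x-x^t\|^2+\frac\varkappa2e^2$. The result is

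$$t|\Delta|^2+2a\|x-x^t\|^2\le18\rho^2/\eta+2\varkappa e^2.\tag{1.8}$$

For $\chi=\frac12\|\cdot-p\|^2$ we have $e\le4\rho$, and (1.8) gives the first claim. For $\chi=\varphi_{\lambda^\circ}$ we have $e\le2\rho|\lambda^\circ-\lambda^t|$. The right side of (1.8) is then at most $418\varkappa^2\rho^2/\eta$, which gives the second. ∎

**5.** We now describe the method. It is given a point $\bar x$ and a number $R\ge\|\bar x-x^*\|$. Its parameter is a number $\beta\in\{1/2,1/4,\dots\}$.

*Step 0. Initiation.* Put $p_0=\bar x$ and

$$\alpha=\frac\beta{12\varkappa},\qquad\eta=\frac{209\varkappa^3}{\alpha^2},\qquad R_j=\beta^jR,\qquad t_j=\eta R_j^2.$$

*Step 1. The $j$-th stage,* $j=0,1,\dots$:

a) Evaluate at $p_j$, and form $g$ and $\lambda^\circ$ as in Para.4, with $p=p_j$, $t=t_j$.

b) Choose a pair $0<\mu<L$ (rules are given below). Let $S$ be the least integer with $2(L/\mu)^{1/2}q(L/\mu)^S\le\alpha$. Make $S$ steps of (1.1) for the frozen problem, starting from $p_j$. Call the result $z$.

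c) Evaluate at $z$. If $2\varkappa\|z-T(z)\|\le R_{j+1}$, the stage *succeeds*, and $p_{j+1}=z$. Otherwise it *fails*, and $p_{j+1}$ is obtained by applying $T$ to $p_j$ repeatedly, $\lceil2\varkappa\ln\beta^{-1}\rceil$ times.

*Notes.* 1. By (1.4), $\|p_j-x^*\|\le R_j$ for all $j$, whatever pairs are chosen. We denote by $N(\varepsilon)$ the number of evaluations used to construct the first $p_j$ with $R_j\le\varepsilon$. By (1.3), one more evaluation gives the point $T(p_j)\in Q$, whose error in the function is at most $A\varepsilon^2/2$.

2. A successful stage uses $S+1$ evaluations. For fixed $\varkappa$, $L/\mu$ and $\delta>0$, all sufficiently small $\beta$ satisfy

$$S+1\le(1+\delta)\frac{\ln\beta^{-1}}{|\ln q(L/\mu)|}.\tag{1.9}$$

**Theorem 1.** *Let the pair in b) be $\mu=\mu(\lambda^\circ)$, $L=\Lambda_F\mu$. For every $\delta>0$ there are positive numbers $\beta,\vartheta_0,C$, depending only on $\delta,\Lambda_F,\varkappa$, with the following property. If (1.5) holds with $\vartheta\le\vartheta_0$, then for $0<\varepsilon<R$*

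$$N(\varepsilon)\le(1+\delta)\frac{\ln(R/\varepsilon)}{|\ln q(\Lambda_F)|}+C(1+\bar H).\tag{1.10}$$

*In particular, with the standard choice of $H$, this holds for every $F$ with $\bar H=\ln(m+1)$.*

*Proof.* Choose $\beta$ by (1.9), and put $\vartheta_0=\eta^{-2}$. Call stage $j$ *regular* if $\|x^{t_j}-x^*\|\le\alpha R_j$. An irregular stage contributes more than $\alpha^2/\eta$ to the sum in Lemma 2. So there are at most $4\varkappa\eta\bar H/\alpha^2$ irregular stages.

At a regular stage Lemma 3 applies with $\rho=R_j$, and gives

$$\|\tilde x-x^{t_j}\|\le\alpha R_j,\qquad|\lambda^\circ-\lambda^{t_j}|\le\alpha.\tag{1.11}$$

Hence $\|p_j-\tilde x\|\le2R_j$. The chosen pair bounds the curvature of $\varphi_{\lambda^\circ}$, so Lemma 1 gives $\|z-\tilde x\|\le\alpha R_j$. Thus

$$\|z-x^*\|\le3\alpha R_j=R_{j+1}/(4\varkappa),$$

and the stage succeeds by (1.4).

There are $\lceil\ln(R/\varepsilon)/\ln\beta^{-1}\rceil$ stages. Each costs $S+1$ evaluations, and an irregular one costs at most $\lceil2\varkappa\ln\beta^{-1}\rceil$ more. Together with (1.9), this proves (1.10). ∎

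**6.** On a given problem, only the curvature of one Lagrangian near $x^*$ matters. Take the standard $H$. Among the optimal multipliers, let $\lambda^*$ have the largest value of $H$; its existence is shown below. By (1.5), its coordinates in $J$ are unique.

Consider the largest $\mu$ and the least $L$ for which $f_{\lambda^*}-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f_{\lambda^*}$ are convex on a ball centred at $x^*$. Denote their limits, as the radius tends to zero, by $\mu_*$ and $L_*$. Then $a\le\mu_*\le L_*\le1$, and

$$\Lambda_*=L_*/\mu_*\le L(\lambda^*)/\mu(\lambda^*)\le\Lambda_F.$$

Given $\delta>0$, put $b=(1+\delta)^{1/4}$. List all pairs of integer powers of $b$ with $ab^{-2}\le\mu<L\le b^2$, in order of non-decreasing $L/\mu$. The rule in b) is now as follows. If $j$ is a perfect square, take the first pair of the list. Otherwise keep the previous pair after a success, and pass to the next pair (if there is one) after a failure.

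Choose $\beta$ so that (1.9) holds for all pairs of the list, and $\alpha<a(1-1/b)$.

**Theorem 2.** *With this rule, on every problem (1) with $a>0$,*

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln\varepsilon^{-1}}\le\frac{1+\delta}{|\ln q((1+\delta)\Lambda_*)|}.$$

*Proof.* We first show that $|\lambda^t-\lambda^*|\to0$ as $t\to0$; for linear programming, cf. /11/. By Lemma 2, $x^t\to x^*$. Since $F\le F_t\le F+t\bar H$, the subgradients $\lambda^t$ stay bounded. For any optimal $\lambda$ and any $x\in Q$,

$$f_{\lambda^t}(x)+tH(\lambda^t)\ge\min_QF_t(\bar f(\cdot))\ge f^*+tH(\lambda).$$

As $F^*$ is lower semicontinuous, every limit point of $\lambda^t$ is optimal. Taking $x=x^*$ gives $H(\lambda^t)\ge H(\lambda)$, so every limit point maximizes $H$ among the optimal multipliers. This proves the claim.

The list contains a *good* pair, with $\mu_*b^{-2}<\mu\le\mu_*/b$ and $bL_*\le L<b^2L_*$. Its ratio is less than $(1+\delta)\Lambda_*$, and both $\mu_*-\mu$ and $L-L_*$ exceed $\alpha$. The gradient of $f_{\lambda^\circ}-f_{\lambda^*}$ is $|\lambda^\circ-\lambda^*|$-Lipschitz. By (1.11), there is therefore a fixed ball about $x^*$ on which the good pair bounds the curvature of $\varphi_{\lambda^\circ}$ at all sufficiently late regular stages.

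This suffices for Lemma 1. Indeed, a step of (1.1) is a Lipschitz map with fixed point $(\tilde x,\tilde x)$, and $S$ is fixed. So all the iterates of stage $j$ lie within $O(R_j)$ of $x^*$. The proof of Lemma 1 uses (1.2) only at these points and at $\tilde x$. In turn, (1.2) follows by bounding $\psi$ at $x-\psi'(x)+\psi'(y)$ from below by its linearization at $y$, and from above by its quadratic bound at $x$. That point also lies within $O(R_j)$ of $x^*$.

Only finitely many stages are irregular. So, by the argument of Theorem 1, from some stage onwards the good pair never fails. After the next perfect square the rule never passes beyond it, and the number of failures between consecutive squares is less than the length of the list. By (1.9), the first $j$ stages thus cost at most

$$j(1+\delta)\frac{\ln\beta^{-1}}{|\ln q((1+\delta)\Lambda_*)|}+O(j^{1/2})$$

evaluations. ∎

*Note* 3. Theorem 2 covers the program $\min\{f_1\mid f_i\le0,\ i>1\}$ with strongly convex $f_1$, provided that it has a Lagrange multiplier. Take $F(u)=u_1+c\sum_{i>1}(u_i)_+$, with $c$ greater than the entries of that multiplier. Then $a=\mu_1$, and the constraints need only be smooth and convex.

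## 2. Unimprovability, and dependence on the number of functions.

In this section $Q=E$, $\dim E=\infty$, $\bar x=0$, and methods are deterministic. We regard the result obtained after $N$ evaluations as the next evaluation point $x_{N+1}$.

**1.** We use a stationary form of the worst-case function of /7/. Fix $q\in(0,1)$ and an orthonormal sequence $e_1,e_2,\dots$. Put

$$r=1-q,\quad\hat L=\frac1{1-r^2},\quad\hat\mu=r^2\hat L,\quad\xi_k=R(1-q^2)^{1/2}q^{k-1},\quad y^*=\sum_k\xi_ke_k.$$

Thus $\hat L=1+\hat\mu$ and $\sum_{k>N}\xi_k^2=q^{2N}R^2$. Let $K$ be the closed convex hull of the vectors

$$d_k=\hat\mu\sum_{j\ge k}\xi_je_j-r\hat L\xi_ke_k.$$

Since $d_k\to0$, we have $0\in K$. Define

$$\psi(x)=\max_{d\in K}\{\langle d,x-y^*\rangle-\tfrac12\|d\|^2\}-\hat\mu\langle y^*,x\rangle.\tag{2.1}$$

The maximum point is the projection of $x-y^*$ onto $K$. Hence $\psi$ is convex with 1-Lipschitz gradient, $\psi'(y^*)=-\hat\mu y^*$, and $\psi(y^*)=-\hat\mu R^2$.

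**Lemma 4.** *If $x\perp e_j$ for all $j\ge k$, then $\psi(x)$ and $\psi'(x)$ are determined by $x$ and $e_1,\dots,e_k$.*

*Proof.* Let $d$ be the projection of $x-y^*$ onto the convex hull of $d_1,\dots,d_k$, and let $w\le1$ be the weight of $d_k$ in it. Direct calculation gives

$$\langle y^*,d_{i+1}-d_i\rangle=\hat Lr^2q\,\xi_i^2,\qquad\langle e_k,d_j-d_k\rangle=\hat Lrq\,\xi_k\quad(j>k).$$

For $j>k$, the vector $d_j-d_k$ lies in the closed span of $e_k,e_{k+1},\dots$. The vectors $y^*+d-x$ and $\hat Ly^*-wr\hat L\xi_ke_k$ have the same projection onto this span. Therefore

$$\langle y^*+d-x,d_j-d_k\rangle\ge(1-w)\hat L^2r^2q\,\xi_k^2\ge0.$$

Also $\langle y^*+d-x,d_k-d\rangle\ge0$, by the choice of $d$. Hence $d$ is the projection onto the whole of $K$.

So the maximum in (2.1) can be taken over convex combinations of $d_1,\dots,d_k$. For these, $d-\hat\mu y^*$ lies in the span of $e_1,\dots,e_k$, while $\langle d,y^*\rangle$ and $\|d\|$ depend only on the weights. ∎

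**Theorem 3.** *Let $\lambda\in\partial F(u)$ for some $u$, and let $\Lambda=L(\lambda)/\mu(\lambda)>1$. For any method there is a problem (1) with the given $F,\mu_i,L_i$, with $\|x^*\|=R$ and with $\lambda$ an optimal multiplier, such that*

$$\|x_{N+1}-x^*\|\ge q(\Lambda)^NR\qquad\text{for all }N.$$

*Proof.* Take $q=q(\Lambda)$, so that $\hat\mu=1/(\Lambda-1)$. Put

$$f_i(x)=u_i+(L_i-\mu_i)(\psi(x)+\hat\mu R^2)+\tfrac12\mu_i(\|x\|^2-R^2).$$

Then $\bar f(y^*)=u$ and $f_\lambda'(y^*)=0$. Since $f\ge f_\lambda$, with equality at $y^*$, we have $x^*=y^*$, and $\lambda$ is optimal.

When the method produces $x_k$, choose $e_k$ orthogonal to $x_1,\dots,x_k$ and to $e_1,\dots,e_{k-1}$. By Lemma 4, the answer at $x_k$ does not depend on the later choices. The point $x_{N+1}$ is orthogonal to all $e_k$ with $k>N$, and the bound follows. ∎

Every relatively interior point of $D$ is a subgradient of $F$, so $\Lambda$ can be taken arbitrarily close to $\Lambda_F$. By Theorems 1 and 3, for every $F$ the least number of evaluations that guarantees distance $\varepsilon$ is thus

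$$(1+o(1))\frac{\ln\varepsilon^{-1}}{|\ln q(\Lambda_F)|},\qquad\varepsilon\to0.$$

If $F$ is differentiable at $u$, then $\lambda$ is the only optimal multiplier, and $\Lambda_*\le\Lambda$. So the ratio $q(\Lambda_*)$ in Theorem 2 cannot be reduced in general either.

**2.** From now on all the components have the same constants $0<\mu<L$. We write $\Lambda=L/\mu$ and normalize $L-\mu=1$, so that $\mu=1/(\Lambda-1)$. For $0<q<1$ put

$$M_0(q)=\frac{(1-q)^2}{q(2-q)},\qquad M_1(q)=\frac{(1-q^2)^2}{2q^2}.$$

Both functions decrease from $\infty$ to $0$, and $M_1/M_0=(1+q)^2(2-q)/(2q)>1$. The number $\hat\mu$ of Para.1 is $M_0(q)$. We now show that a maximum of many functions can sustain the ratio $q$ against any modulus of strong convexity below $M_1(q)$.

Fix $q$ and a number $\tilde\mu$ with $0<\tilde\mu<M_1(q)$. Put $\tau=1-q^2$. Choose $\alpha\in(0,1/5]$ so small that, with $c=1/(1+4\alpha)$,

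$$\sqrt2\,\alpha\le q^2,\qquad c\,(\tau^2/2-\sqrt2\,\alpha\tau)\ge\tilde\mu q^2.\tag{2.2}$$

Take a rooted tree with levels $1,\dots,N+1$ below the root, in which every vertex except the leaves has $B$ children. Assign orthonormal vectors $u_v$ to its vertices, and let $P_k$ be the projector onto the span of level $k$. Put

$$\xi_k=\tau^{1/2}q^{k-1},\quad\sigma_k=\tau\xi_k\quad(k\le N),\qquad\xi_{N+1}=q^N,$$

$$\nu_k(x)=\alpha(\xi_k^2+\|P_kx\|^2)^{1/2},\qquad h_k(s)=\max_{0\le y\le\sigma_k}(ys-y^2/2).$$

Fix a path $\omega=(\omega_1,\dots,\omega_{N+1})$ from level 1 to a leaf. Consider the $B^N$ such paths $w$ with $w_1=\omega_1$, labelled by their successive choices of child. Let $k(w)$ be the last level at which $w$ and $\omega$ agree. Writing $x_v=\langle u_v,x\rangle$, define

$$\phi_w(x)=-\tilde\mu\sum_{k\le N+1}\xi_kx_{w_k}+c\sum_{k\le N}\sigma_k\big(\nu_k(x)-x_{w_k}\big)+c\sum_{k<k(w)}h_k\big(x_{w_k}-\nu_k(x)\big).$$

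We say that $x$ *hits* a vertex $v$ of level $k$ if $x_v\ge\nu_k(x)$. A point hits at most $\alpha^{-2}$ vertices of each level.

**Lemma 5.** 1) *The functions $\phi_w$ are convex, with 1-Lipschitz gradients.*

2) *The function $\max_w\phi_w+\frac{\tilde\mu}2\|\cdot\|^2$ is minimized at the unit vector $\hat x=\sum_{k\le N+1}\xi_ku_{\omega_k}$.*

3) *If $x$ hits none of $\omega_k,\dots,\omega_{N+1}$, then the values and gradients of all the $\phi_w$ at $x$ are determined by $\omega_1,\dots,\omega_k$.*

*Proof.* 1) Different levels act on orthogonal subspaces, so it suffices to consider one level. The function $s=\nu_k-x_{w_k}$ is convex and $(1+\alpha)$-Lipschitz, and its gradient is $(\alpha/\xi_k)$-Lipschitz. Apart from a linear term and the factor $c$, level $k$ contributes $\sigma_ks$ or $\sigma_ks+h_k(-s)$. Each is a convex function of $s$ whose derivative is 1-Lipschitz and lies in $[0,\sigma_k]$. The contribution is therefore convex in $x$, and its gradient has Lipschitz constant at most $(1+\alpha)^2+\alpha\le1/c$.

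2) We have $\nu_k(\hat x)=\sqrt2\alpha\xi_k$. By (2.2), the argument of $h_k$ at $\hat x$ is at least $\sigma_k$. Hence, whenever $h_k$ is present, the function $\sigma_ks+h_k(-s)$ has value $-\sigma_k^2/2$ and zero gradient at $\hat x$. In particular, $\phi'_\omega(\hat x)=-\tilde\mu\hat x$.

It remains to show that $\phi_\omega$ is the largest function at $\hat x$. If $k(w)=j\le N$, then

$$\begin{aligned}\phi_\omega(\hat x)-\phi_w(\hat x)&=-\tilde\mu q^{2j}+c\Big[\sigma_j\xi_j-\sum_{k=j}^N\big(\sigma_k^2/2+\sqrt2\alpha\sigma_k\xi_k\big)\Big]\\&\ge q^{2j-2}\big[c(\tau^2/2-\sqrt2\alpha\tau)-\tilde\mu q^2\big]\ge0.\end{aligned}$$

3) Near $x$, the terms $h_j$ with $j\ge k$ vanish. The other terms depend only on $w$ and on $\min\{k(w),k\}$. ∎

**Theorem 4.** *For every $\Lambda>1$ there are $q>q(\Lambda)$ and an integer $B$ with the following property. For any $N$ and any method, there is a maximum of $m=B^N$ functions with constants $\mu,L$, for which $\|x^*\|=1$ and $\|x_{N+1}-x^*\|\ge q^N/2$.*

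*Proof.* Since $M_1(q(\Lambda))>M_0(q(\Lambda))=\mu$, we can choose $q>q(\Lambda)$ with $M_1(q)>\mu$. Take $\tilde\mu=\mu$, $B\ge8/\alpha^2$, and the components $\phi_w+\frac\mu2\|\cdot\|^2$.

We choose the path by a weight argument in the manner of /12/. Let $\omega_0$ be the root. When $x_k$ has been produced, give weight $(2/B)^i$ to every vertex that lies $i\ge1$ levels below $\omega_{k-1}$ in its subtree and is hit by one of $x_1,\dots,x_k$. The vertices hit by $x_k$ have total weight at most

$$\alpha^{-2}\sum_{i\ge1}(2/B)^i\le1/2.$$

Suppose the total weight is at most 1, as it is for $k=1$. Choose a child $\omega_k$ whose subtree has weight at most $1/B$. This child has not been hit, since otherwise its own weight would be $2/B$. At the next step the old weights in its subtree are multiplied by $B/2$. So the new total is at most $1/2+1/2$, and the construction continues.

Thus $x_k$ hits none of $\omega_k,\dots,\omega_{N+1}$. By Lemma 5, the answers are consistent and $x^*=\hat x$. Put $e=\|x_{N+1}-\hat x\|$. Since $x_{N+1}$ does not hit $\omega_{N+1}$, we have $q^N-e\le\alpha(2q^N+e)$. Hence $e\ge q^N/2$. ∎

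For $R=1$, $\varepsilon=q^N/3$ and small $\delta$, the first term of (1.10) is at most $(1-c')N+O(1)$, with $c'>0$. Yet more than $N$ evaluations are needed. Hence the second term cannot be replaced by $o(\ln m)$.

**3.** Finally, we determine the outer functions for which the number of components matters. Let $\mathfrak F$ be any class of functions

$$F(u)=\max_{\lambda\in D}\langle\lambda,u\rangle,$$

where $D$ is a closed convex set of probability vectors; the dimension may vary within the class. For all these functions, $\varkappa=\Lambda_F=\Lambda$.

Let $e_N(F)$ be the infimum, over methods, of the worst value of $\|x_{N+1}-x^*\|/R$ on problems with $\|x^*\|\le R$. By homogeneity it does not depend on $R$. Put $e_N(\mathfrak F)=\sup_{F\in\mathfrak F}e_N(F)$.

Write $\lambda(I)=\sum_{i\in I}\lambda_i$, and define

$$\theta_k=\sup_{F\in\mathfrak F}\ \max_{I_1,\dots,I_k}\ \min_j\ \max_{\lambda\in D}\lambda(I_j),\qquad\theta=\lim_{k\to\infty}\theta_k,$$

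where $I_1,\dots,I_k$ run over pairwise disjoint, possibly empty, sets of indices. The sequence $\theta_k$ is non-increasing. Let $q_\theta\in(0,1)$ be the root of

$$(1-\theta)M_0(q)+\theta M_1(q)=\frac1{\Lambda-1}.\tag{2.3}$$

Then $q_0=q(\Lambda)$, and $q_\theta>q(\Lambda)$ for $\theta>0$.

**Theorem 5.** *For every such class and all $N$, we have $e_N(\mathfrak F)\ge q_\theta^N$. If $\theta=0$, then $e_N(\mathfrak F)^{1/N}\to q(\Lambda)$. Thus the ratio $q(\Lambda)$ is attainable uniformly over $\mathfrak F$ if and only if $\theta=0$.*

*Proof.* *Case a: $\theta=0$.* The lower bound is Theorem 3. For the upper bound we scale the components so that $L=1$; then $|\cdot|$ is the $l_1$ norm. By Theorem 1, it suffices to construct, for any small $s>0$, a function $H$ satisfying (1.5) with $\vartheta=16s$ and with $\bar H$ independent of $F$. We use a finite form of the disjointness argument of /13/.

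Choose $k$ with $\theta_k\le s$. Put $w^0=0$. As long as there is $\lambda^j\in D$ with $\sum_i(\lambda_i^j-w_i^{j-1})_+>2s$, put

$$I_j=\{i\mid\lambda_i^j>w_i^{j-1}\},\qquad w^j=w^{j-1}+(k/s)\lambda^j.$$

Then $\lambda^j(I_j)>2s$. For $l>j$ we have $\lambda^j(I_l)\le(s/k)w^{l-1}(I_l)\le s/k$. If $k$ steps were possible, the disjoint sets $I_j\setminus\bigcup_{l>j}I_l$ would receive masses greater than $s$, contrary to the choice of $k$. So the process stops at a vector $w$ with

$$W=\sum_iw_i\le k^2/s,\qquad\sum_i(\lambda_i-w_i)_+\le2s\quad\forall\lambda\in D.$$

Put

$$H(\lambda)=W\Big(1-\sum_i\int_0^{\lambda_i}\min\{1,y/w_i\}\,dy\Big),$$

where the integrand is 1 if $w_i=0$. This function is concave, and $0\le H\le W$.

For $w_i>0$, the $i$-th integral has a $(1/w_i)$-Lipschitz derivative. By (1.2), suitably scaled, its average at $\lambda_i,\lambda_i'$ exceeds its value at their midpoint by at least $b_i^2/(8w_i)$, where $b_i=|\min\{\lambda_i,w_i\}-\min\{\lambda_i',w_i\}|$. By Cauchy's inequality, the midpoint difference in (1.5) is at least $(\sum b_i)^2/8$. Finally,

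$$\Big(\sum b_i\Big)^2\ge\big(|\lambda-\lambda'|-4s\big)_+^2\ge|\lambda-\lambda'|^2-16s,$$

as required.

*Case b: $\theta>0$.* Again let $L-\mu=1$. Fix $N$ and $R>1$. Take $q<q_\theta$ close to $q_\theta$, and define $\tilde\mu$ by

$$\mu=(1-\theta)M_0(q)+\theta\tilde\mu.$$

By (2.3), $0<\tilde\mu<M_1(q)$. We combine the function $\psi$ of Para.1, scaled so that $\|y^*\|=1$, with the functions $\phi_w$ of Para.2. Let $s<\alpha$ be small, and take $B\ge(3N+2)/s^2$. The constants in $O(\cdot)$ below do not depend on $s$, on $B$, or on the method.

First we choose $F$. Take $k$ with $\theta_k\le\theta+s$. Some $F\in\mathfrak F$ has $kB^N$ disjoint sets, each of which receives mass at least $\theta-s$ from some $\lambda\in D$. Divide them into $k$ groups of $B^N$ sets. The union of at least one group receives mass at most $\theta+s$ from every $\lambda\in D$. Label the sets of that group as $I_w$, and put

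$$f_i=C_0+\phi_w+\tfrac\mu2\|\cdot\|^2\quad(i\in I_w),\qquad f_i=\psi+\tfrac\mu2\|\cdot\|^2\quad\text{for the other }i.$$

Here $C_0=O(1)$ is so large that $C_0+\phi_w\ge\psi$ on the ball $\|x\|\le2$. On this ball,

$$f=\theta C_0+(1-\theta)\Big(\psi+\frac{M_0(q)}2\|\cdot\|^2\Big)+\theta\Big(\max_w\phi_w+\frac{\tilde\mu}2\|\cdot\|^2\Big)+O(s).\tag{2.4}$$

Next we answer a given method. When $x_j$ has been produced, $j\le N+1$, let $V_j$ be the span of $x_i$ and $P_jx_i$ for $i\le j$, together with $e_1,\dots,e_{j-1}$. Since $\dim V_j\le3N+2$, there is a child $\omega_j$ of $\omega_{j-1}$ for which the projection of $u_{\omega_j}$ onto $V_j$ has norm at most $s$. As $s<\alpha$, none of $x_1,\dots,x_j$ hits $\omega_j$.

Let $v_j$ be the normalized projection of $u_{\omega_j}$ onto $V_j^\perp$. Then $\|v_j-u_{\omega_j}\|\le2s$. For $j\le N$ put $e_j=v_j$. Choose the remaining $e_j$ in $V_{N+1}^\perp$, in such a way that their contribution to $y^*$ is $q^Nv_{N+1}$. By Lemmas 4 and 5 the answers are consistent. Moreover,

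$$\|y^*-\hat x\|=O(s),\qquad\|x_{N+1}-y^*\|\ge q^N.$$

The two expressions in large brackets in (2.4) are minimized at $y^*$ and $\hat x$ respectively. Hence $f(y^*)$ exceeds the minimum of $f$ on the ball by $O(s)$. By strong convexity, the minimum point on the ball is within $O(s^{1/2})$ of $y^*$. For small $s$ it is therefore interior, so it equals $x^*$, and $\|x^*\|\le R$. Thus

$$e_N(\mathfrak F)\ge\big(q^N-O(s^{1/2})\big)/R.$$

It remains to let $s\to0$, then $R\to1$ and $q\to q_\theta$. ∎

*Note* 4. For the mean of a fixed proportion of the largest coordinates, $\theta=0$, however small the proportion. For $(1-b)n^{-1}\sum u_i+b\max u_i$ with unbounded $n$, we have $\theta=b$. So an arbitrarily small admixture of the maximum destroys uniformity. For $\theta=1$, the root of (2.3) coincides with the ratio obtained in /8/ for a sum of two terms. We do not know whether the bound $q_\theta$ is sharp for $0<\theta<1$.
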